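# Sample Complexity of Bounded-Norm Knowledge Graph Embedding using Background Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules are built into knowledge graph embeddings so that fewer triples are needed for learning. We determine the saving, up to subpolynomial factors, for any polynomial-size ontology of subsumptions and conjunctive rules $r_1\wedge\dots\wedge r_k\to p$, injected into SimplE$^+$ as linear constraints with fixed weights. The task is to come within inverse-polylogarithmic log-loss of the best bounded-norm model, given independent labeled triples with known relation frequencies. The answer is governed by a *width* $w$, computed by linear programming. With $n$ entities, about $n+w$ triples are necessary and sufficient. A polynomial-time learner that provably respects the rules needs about $n\sqrt w+w$. Under the noisy XOR hypothesis, this is optimal for every such ontology. Consequently, when entities outnumber relations, rules leave the statistical exponent unchanged, but can lower the exponent of efficient learning.

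---

A knowledge graph (KG) records facts as (head, relation, tail) triples. Tensor factorization models complete a KG by learning vectors for its entities and relations, and they need many observed triples to do so. Many KGs also come with rules, such as that whoever manages a person interacts with that person. It is natural to hope that rules can stand in for data.

Fatemi, Ravanbakhsh, and Poole (2019) made this concrete with SimplE$^+$. Its entity embeddings are non-negative, so an element-wise inequality between relation embeddings guarantees a subsumption for all possible entities. The main purpose of their experiments was to measure the benefit when data is scarce, and they proposed conjunctive rules as the next step. Later theory has mostly asked which rules an embedding can *represent*. As far as we know, it has not determined how much data a given set of rules saves.

We answer this question for subsumptions and conjunctive rules with fixed injection weights, in the setting of bounded-norm models and known relation frequencies. We attach a width $w$ to each ontology and prove two structural facts. The relations can be merged into about $w$ representatives with little change to any model that obeys the rules. Conversely, the ontology always leaves about $w$ groups of relations free to vary independently.

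For $n$ entities and inverse-polylogarithmic error, this gives the following numbers of triples, up to factors $n^{o(1)}$. The formal statement is Theorem 5. Optimality of the last column assumes the noisy XOR hypothesis.

| | Unlimited time | Polynomial time |
|---|---|---|
| $m$ equally frequent relations, no rules | $n+m$ | $n\sqrt m+m$ |
| Any ontology of width $w$ | $n+w$ | $n\sqrt w+w$ |

The lower bounds hold for each ontology individually. They therefore show which ontologies help, and by how much. For instance, an ontology of polylogarithmic depth never changes the exponents.

## Embeddings, Rules and Learning

Let $\mathcal E$ be a set of $n\ge2$ entities and $\mathcal R$ a set of $m$ relations. A *score table* is a function $f:\mathcal E\times\mathcal R\times\mathcal E\to\mathbb R$. It assigns a triple the probability $\mu=\sigma(f)$, where $\sigma$ is the logistic function. The letter $C$ denotes absolute constants.

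**Embeddings:** SimplE (Kazemi and Poole 2018) gives each entity a head part $\mathbf e^+$ and a tail part $\mathbf e^-$, and each relation a vector $\mathbf r=[\mathbf r^+,\mathbf r^-]$. Its score is $\frac12(\langle\mathbf h^+,\mathbf r^+,\mathbf t^-\rangle+\langle\mathbf t^+,\mathbf r^-,\mathbf h^-\rangle)$, where $\langle\cdot,\cdot,\cdot\rangle$ is the sum of element-wise products. SimplE$^+$ requires entity embeddings to be non-negative. After rescaling coordinates, its score tables are exactly the sums
$$f(h,r,t)=\sum_\ell a_\ell(h)\,c_\ell(r)\,b_\ell(t),\qquad a_\ell,b_\ell:\mathcal E\to[0,1],\tag{1}$$
where each $c_\ell:\mathcal R\to\mathbb R$ is a coordinate of the relation embeddings.

**Rules:** We write $r_1\wedge\dots\wedge r_k\to p$ for the statement that $(h,p,t)$ holds whenever all $(h,r_i,t)$ hold. The case $k=1$ is a subsumption. A model *guarantees* the rule if $\mu(h,p,t)\ge\min_i\mu(h,r_i,t)$ for all non-negative entity embeddings.

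**Proposition 1.** *A SimplE$^+$ model guarantees $r_1\wedge\dots\wedge r_k\to p$ if and only if $\mathbf p\ge\sum_i\alpha_i\mathbf r_i$ element-wise for some probability vector $\alpha$.*

**Proof.** The score of $r$ is $\mathbf x\cdot\mathbf r$, where $\mathbf x$ depends only on the two entities and ranges over all non-negative vectors. The guarantee says that $\max_{\mathbf x}\min_\alpha\mathbf x\cdot(\sum_i\alpha_i\mathbf r_i-\mathbf p)\le0$, with $\mathbf x$ and $\alpha$ ranging over probability vectors. Exchange the maximum and minimum. ∎

An *ontology* is a finite list of rules, each with weights $\alpha$ fixed before training. For subsumptions there is no choice to make. Cycles are allowed. Let
$$\mathcal C=\Big\{c:\mathcal R\to\mathbb R\ :\ c(p)\ge\sum_i\alpha_i c(r_i)\text{ for every rule}\Big\}.$$
This is a convex cone containing all constant functions. The class $\mathcal F_B$ consists of the tables (1), of any embedding size, with every $c_\ell\in\mathcal C$ and $\sum_\ell\|c_\ell\|_\infty\le B$.

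A table *respects* the ontology if $f(h,\cdot,t)\in\mathcal C$ for all $h,t$. Any such table is the score of a SimplE$^+$ model of size $n^2$ that guarantees every rule: use one coordinate for each pair $(h,t)$, with indicator functions as entity features.

**Learning:** Labeled triples $(h,r,t,y)$, with $y\in\{0,1\}$, are drawn independently from an unknown distribution. Its marginal $\pi$ on relations is known, and it is otherwise arbitrary. We call $\pi(G)$ the *mass* of $G\subseteq\mathcal R$. The loss is the expected negative log-likelihood
$$L(f)=\mathbb E\big[\ln(1+e^{f(h,r,t)})-y\,f(h,r,t)\big].$$
A learner may output any table $\hat f$. Its *error* is the supremum of $\mathbb E L(\hat f)-\inf_{f\in\mathcal F_B}L(f)$ over distributions with marginal $\pi$.

## Proposed Measure: Ontology Width

Let $\mathcal M_r$ be the set of probability vectors $\nu$ on $\mathcal R$ such that $\nu\cdot c\le c(r)$ for all $c\in\mathcal C$. These are the mixtures of relations that the rules place below $r$. The set $\mathcal M_r$ is compact and convex, and contains the point mass $\delta_r$. For every rule,
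$$\nu_i\in\mathcal M_{r_i}\text{ for all }i\quad\Longrightarrow\quad\textstyle\sum_i\alpha_i\nu_i\in\mathcal M_p.\tag{2}$$

Choose $K_r\in\mathcal M_r$ for each $r$, and a probability vector $\omega$ on $\mathcal R$. Write $\pi K=\sum_r\pi(r)K_r$ and
$$X_s(K,\omega)=\sum_r\pi(r)\sum_v\big(K_r(v)-s\,\omega(v)\big)_+ .$$

**Definition.** For $0<\epsilon\le\frac12$, the *width* $w(\epsilon)$ is the least positive integer $s$ for which some $K,\omega$ satisfy
$$\|\pi K-\pi\|_1+X_s(K,\omega)\le\epsilon.\tag{3}$$

The first term asks that moving each relation to a mixture below it nearly preserve the frequencies. The second asks that all these mixtures nearly fit under $s$ copies of one distribution.

Taking $K_r=\delta_r$ and $\omega$ uniform shows that $w(\epsilon)\le m$. By Farkas' lemma, a probability vector $\nu$ lies in $\mathcal M_r$ exactly when $\delta_r-\nu$ is a non-negative combination of the rule vectors $\delta_p-\sum_i\alpha_i\delta_{r_i}$. For each $s$, condition (3) is therefore a linear program of polynomial size. Throughout, put
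$$S=S(\epsilon)=\lceil w(\epsilon)\ln(1/\epsilon)\rceil .$$

**Theorem 1 (Merging).** *One can sample in polynomial time a map $q:\mathcal R\to\mathcal R$, taking at most $S$ values, such that every $c\in\mathcal C$ satisfies*
$$\mathbb E_q\sum_r\pi(r)\,|c(r)-c(q(r))|\le6\sqrt\epsilon\,\|c\|_\infty .$$

**Proof.** Take $K,\omega$ satisfying (3) with $s=w(\epsilon)$. Assume $\|c\|_\infty\le1$ and put $g=1-c\in[0,2]$. Draw $r\sim\pi$ and then $v\sim K_r$. We have
$$\mathbb E(g(v)-g(r))^2=\mathbb E[g(v)^2-g(r)^2]-2\,\mathbb E\big[g(r)(g(v)-g(r))\big].$$
The last expectation is non-negative, because $K_r\cdot g\ge g(r)\ge0$. The first equals $(\pi K-\pi)\cdot(g^2-2)\le2\epsilon$. Hence $\mathbb E|c(v)-c(r)|\le\sqrt{2\epsilon}$.

We now imitate $K$ by rejection sampling from a shared list. Draw $v_1,\dots,v_S$ independently from $\omega$. Relation $r$ accepts $v_i$ with probability $\min\{1,K_r(v_i)/(s\omega(v_i))\}$. Let $q(r)$ be the first accepted value, or $v_1$ if there is none.

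Put $K'_r=\min(K_r,s\omega)$. One trial accepts the value $v$ with probability $K'_r(v)/s$, and rejects with probability at least $1-1/s$. Therefore
$$\Pr[q(r)=v]\ge\big(1-(1-1/s)^S\big)K'_r(v)\ge(1-\epsilon)K'_r(v).$$
The total variation distance between the law of $q(r)$ and $K_r$, averaged over $r\sim\pi$, is thus at most $\epsilon+X_s(K,\omega)\le2\epsilon$. The quantity in the theorem is at most $\sqrt{2\epsilon}+4\epsilon\le6\sqrt\epsilon$. ∎

The converse is the main step of the paper. With conjunctive rules, changing one relation can force changes in many others, and there need be no antichain to work with. We construct a background function $V$ that leaves room for many independent perturbations.

**Theorem 2 (Separation).** *Let $s$ be an integer with $1\le s<w(\epsilon)$, and put*
$$\theta=\Big(\frac{\epsilon}{8\log_2(2m)}\Big)^3 .$$
*There are disjoint sets $G_1,G_2,\dots\subseteq\mathcal R$, each of mass at most $1/s$ and of total mass at least $\epsilon/8$, and a function $V:\mathcal R\to[-\frac14,\frac14]$, with the following property. For every choice of signs $z_j\in\{\pm1\}$ there is $c_z\in\mathcal C$ such that*
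$$\|c_z\|_\infty\le\tfrac14,\qquad\|c_z-V\|_\infty\le\theta,\qquad z_j\,(c_z-V)\ge\theta/2\ \text{ on }G_j .$$

**Proof.** *Step 1: a canonical mixture below each relation.* Write $\|\pi K-\pi\|_1$ as the maximum of $(\pi-\pi K)\cdot\xi$ over $\xi\in[-1,1]^{\mathcal R}$. Since $X_s$ is convex and (3) is infeasible, the minimax theorem gives one such $\xi$ with
$$(\pi-\pi K)\cdot\xi+X_s(K,\omega)>\epsilon\qquad\text{for all }K,\omega .$$
Let $H$ denote Shannon entropy in nats, and put
$$\eta=\frac{\epsilon}{2\log_2(2m)},\qquad\Psi(\nu)=\nu\cdot\xi+\eta H(\nu).$$
Let $\nu_r$ maximize $\Psi$ on $\mathcal M_r$, and let $V_0(r)=\Psi(\nu_r)$. Comparison with $\delta_r$ gives $\xi(r)-\nu_r\cdot\xi\le\eta\ln m\le\epsilon/2$. So, for the choice $K_r=\nu_r$,
$$X_s(K,\omega)>\epsilon/2\qquad\text{for all }\omega.\tag{4}$$

*Step 2: separated groups.* Define the distance between $r$ and $r'$ as $\|\nu_r-\nu_{r'}\|_1$. While some closed ball of radius $\epsilon/2$, centered at a relation, contains remaining mass greater than $1/s$, remove that ball. Fewer than $s$ balls are removed. Call the remaining set $U$.

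Choose $\omega$ with $s\omega\ge\nu_v$ for the center $v$ of every removed ball. The inner sum in $X_s$ is at most $\epsilon/4$ for a removed relation, and at most $1$ for any relation. By (4), $\pi(U)>\epsilon/4$.

Now repeat the following on $U$ until no mass remains. Pick a remaining relation $v$ of largest mass. Let $A_i$ be the set of remaining relations within distance $i\eta$ of $v$. Since $\pi(v)\le\pi(A_i)\le m\pi(v)$, some integer $0\le i\le\log_2m$ has $\pi(A_{i+1})\le2\pi(A_i)$. Make $A_i$ a group and delete $A_{i+1}$.

Each group lies in $U$ and in a ball of radius $\epsilon/2$, so it has mass at most $1/s$. The groups have total mass at least $\epsilon/8$. Relations in different groups are more than $\eta$ apart.

*Step 3: strong concavity.* Let $Y$ be a random probability vector taking finitely many values, with mean $\bar Y$. By Pinsker's inequality,
$$\Psi(\bar Y)-\mathbb E\Psi(Y)=\eta\,\mathbb E\,\mathrm{KL}(Y\|\bar Y)\ge\tfrac\eta2\,\mathbb E\|Y-\bar Y\|_1^2 .$$
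Apply this to the variable equal to $\nu\in\mathcal M_r$ with probability $\tau$ and to $\nu_r$ otherwise. Its mean lies in $\mathcal M_r$, so $\Psi(\bar Y)\le V_0(r)$. Dividing by $\tau$ and letting $\tau\to0$ gives
$$V_0(r)-\Psi(\nu)\ge\tfrac\eta2\|\nu-\nu_r\|_1^2 .$$
For any $Y$ with $\bar Y\in\mathcal M_r$, add these two inequalities with $\nu=\bar Y$. The triangle inequality then yields
$$\mathbb E\Psi(Y)\le V_0(r)-\tfrac\eta4\,\mathbb E\|Y-\nu_r\|_1^2.\tag{5}$$

*Step 4: perturbation.* Given $z$, let $P$ be the set of vectors $\nu_r$ with $r$ in a group of sign $+1$. Define
$$\psi(\nu)=\max\{-1,\ 1-2\,\mathrm{dist}_1(\nu,P)/\eta\},$$
with $\psi=-1$ if $P$ is empty. This function takes values in $[-1,1]$, is $(2/\eta)$-Lipschitz, and satisfies $\psi(\nu_r)=z_j$ for $r\in G_j$. With $\theta_0=\eta^3/8$, set
$$c_0(r)=\sup_{Y:\ \bar Y\in\mathcal M_r}\mathbb E\big[\Psi(Y)+\theta_0\psi(Y)\big].$$

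Consider a rule, and variables $Y_i$ admissible for its body relations $r_i$. By (2), the variable that follows $Y_i$ with probability $\alpha_i$ is admissible for $p$. Hence $c_0(p)\ge\sum_i\alpha_ic_0(r_i)$, and so $c_0\in\mathcal C$.

The constant choice $Y=\nu_r$ gives $c_0(r)-V_0(r)\ge\theta_0\psi(\nu_r)$. Inequality (5) gives $c_0(r)-V_0(r)\le\theta_0$. Together with the Lipschitz bound, it also gives
$$c_0(r)-V_0(r)\le\theta_0\psi(\nu_r)+\max_{x\ge0}\Big(\frac{2\theta_0}{\eta}x-\frac\eta4x^2\Big)=\theta_0\psi(\nu_r)+\frac{\theta_0}2 .$$
Finally, $|V_0|,|c_0|\le2$ and $\theta=\theta_0/8$. Take $V=V_0/8$ and $c_z=c_0/8$. ∎

We will combine groups by *packing*. Disjoint sets of mass at most $1/s$ and total mass at least $\rho$ can be combined into $u$ disjoint unions with masses in $[\rho/(2u),\rho/u]$, for any integer $1\le u\le\rho s/2$. To do so, fill each union until its mass reaches $\rho/(2u)$.

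### Objective Function and Training

To train efficiently, we replace $\mathcal F_B$ by a semidefinite relaxation. Introduce variables $a_h,c_r,b_t$. Consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four such that:

- $\tilde{\mathbb E}[P^2]\ge0$ for every polynomial $P$ of degree at most two;
- $\tilde{\mathbb E}[x^2]\le1$ for every monomial $x$ of degree at most two.

Let $\mathcal K_B$ be the set of tables $f(h,r,t)=B\,\tilde{\mathbb E}[a_hc_rb_t]$ that respect the ontology. It contains $\mathcal F_B$: take the weighted sum of evaluations at $(a_\ell,c_\ell/\|c_\ell\|_\infty,b_\ell)$, with weights $\|c_\ell\|_\infty/B$, omitting zero terms.

The next lemma adapts known arguments for refuting semirandom XOR instances (see Related Work). We prove the unbalanced form that we need from two standard facts. Below, $\zeta_i,\zeta_i'$ are independent uniform signs and $\|\cdot\|$ is the operator norm.

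- *Matrix Khintchine* (Tropp 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $A_i$,
$$\mathbb E\Big\|\sum_i\zeta_iA_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$
The last factor is the larger of the norms obtained by stacking the $A_i$ horizontally and vertically.
- *Decoupling* (Vershynin 2018, Section 6.1). $\mathbb E\|\sum_{i\ne j}\zeta_i\zeta_jA_{ij}\|\le4\,\mathbb E\|\sum_{i\ne j}\zeta_i\zeta'_jA_{ij}\|$.

**Lemma 1.** *Fix triples $(h_i,r_i,t_i)$, $i\le N$, involving at most $S$ distinct relations, and put $\Lambda=\ln(nN)$. Then*
$$\mathbb E\sup_{f\in\mathcal F_B}\Big|\sum_i\zeta_if(h_i,r_i,t_i)\Big|\le CB\sqrt{N(n+S)},$$
$$\mathbb E\sup_{f\in\mathcal K_B}\Big|\sum_i\zeta_if(h_i,r_i,t_i)\Big|\le CB\sqrt{N(S+\Lambda n\sqrt S)}.$$

**Proof.** Take $B=1$. By multilinearity, the first supremum is bounded by a maximum over single products with $a,b\in\{0,1\}^n$ and $c\in\{\pm1\}^S$. The sub-Gaussian maximal inequality for these $2^{2n+S}$ choices gives the first bound.

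For the second, the functional $\tilde{\mathbb E}$ makes the monomials of degree at most two into vectors of length at most one in an inner product space. In particular $|f|\le1$, so we may assume $N\ge S$. Moreover, for such monomials $x_u,x'_v$, positive weights $\gamma_u,\gamma'_v$ and any matrix $M$,
$$\Big|\sum_{u,v}M_{uv}\sqrt{\gamma_u\gamma'_v}\;\tilde{\mathbb E}[x_ux'_v]\Big|\le\|M\|\Big(\sum_u\gamma_u\sum_v\gamma'_v\Big)^{1/2}.\tag{6}$$

Put $d=\lceil N/S\rceil$ and $\tau=\sqrt{Nd}/n$, so that $1/\tau\le n\sqrt S/N$. Split the indices into at most $2S$ *blocks*, each of size at most $d$ and with a single relation. A *head cell* consists of all indices in one block with a given head. Define tail cells in the same way. A cell is *large* if it has more than $\tau$ indices.

*Indices in large head cells.* Use (6) with a row for each large head cell $J$, of weight $|J|$ and with monomial $a_hc_r$. Use a column for each entity $t$, with monomial $b_t$ and weight $N/n$ plus the number of occurrences of $t$ as a tail. The total weights are at most $N$ and $2N$.

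Here $M=\sum_i\zeta_iA_i$, where $A_i$ has one non-zero entry, the inverse square root of the product of its row and column weights. We have $\|\sum A_iA_i^\top\|\le n/N$ and $\|\sum A_i^\top A_i\|\le1/\tau$. By matrix Khintchine, these indices contribute at most $C(N\Lambda n\sqrt S)^{1/2}$. The remaining indices in large tail cells are handled symmetrically.

*All other indices.* For a block $Q$, let $P_Q=\sum\zeta_ia_{h_i}b_{t_i}$, summed over its indices that lie in no large cell. By Cauchy–Schwarz, their total contribution is at most
$$\Big(2S\sum_Q\tilde{\mathbb E}[P_Q^2]\Big)^{1/2}.\tag{7}$$
Write $i\sim j$ for ordered pairs of distinct such indices in a common block, and put $v_{ij}=(h_i,t_j)$. Give each $v=(h,t)\in\mathcal E^2$ the monomial $a_hb_t$ and the weight
$$\gamma_v=\tau^2+\#\{(i,j):i\sim j,\ v_{ij}=v\}.$$
These weights sum to at most $2Nd$. Let $A_{ij}$ have the single entry $(\gamma_{v_{ij}}\gamma_{v_{ji}})^{-1/2}$ in position $(v_{ij},v_{ji})$, and let $M=\sum_{i\sim j}\zeta_i\zeta_jA_{ij}$. Expanding the squares and using (6),
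$$\sum_Q\tilde{\mathbb E}[P_Q^2]\le N+2Nd\,\|M\| .$$

Apply decoupling, and then matrix Khintchine once for each family of signs. This bounds $\mathbb E\|M\|$ by $C\Lambda$ times the largest norm of four block matrices built from the $A_{ij}$. In each, $i$ and $j$ are appended to either the row or the column index.

If both are appended to the rows, each row has at most one non-zero entry. The columns are then orthogonal, and each has squared length at most $1/\tau^2$ by the choice of weights. The case of two column indices is symmetric.

Suppose $i$ is appended to the rows and $j$ to the columns. A row determines $i$ and $t_j$, leaving at most $\tau$ choices of $j$, because $j$ lies in no large tail cell. Likewise, a column has at most $\tau$ non-zero entries. Each entry is at most $1/\tau^2$, so the norm is at most $1/\tau$. The last case uses head cells in the same way.

Thus $\mathbb E\|M\|\le C\Lambda/\tau$. Since $Nd/\tau=n\sqrt{Nd}\le\sqrt2\,nN/\sqrt S$, Jensen's inequality applied to (7) finishes the proof. ∎

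The learner first samples $q$ from Theorem 1. Let $L_q(f)$ be the loss when $(h,r,t)$ is given the score $f(h,q(r),t)$, and let $\hat L_q(f)$ be its empirical version. The training objective is
$$\hat L_q(f)+D(f),\qquad D(f)=\sum_r\pi(r)\max_{h,t}\big|f(h,r,t)-f(h,q(r),t)\big|.\tag{8}$$

**Theorem 3 (Learning).** *From $N$ examples, minimizing (8) over $\mathcal F_B$ gives error at most*
$$12B\sqrt\epsilon+CB\sqrt{(n+S)/N}.$$
*Minimizing it over $\mathcal K_B$ takes polynomial time and gives error at most*
$$12B\sqrt\epsilon+CB\sqrt{\big(S+n\sqrt S\ln(nN)\big)/N}.$$
*In both cases the output respects the ontology.*

**Proof.** The loss is 1-Lipschitz in the score, so $|L-L_q|\le D$. Let $Z$ be the supremum of $|\hat L_q-L_q|$ over the feasible set. For any fixed $f\in\mathcal F_B$, the minimizer $\hat f$ satisfies
$$L(\hat f)\le L_q(\hat f)+D(\hat f)\le L_q(f)+D(f)+2Z\le L(f)+2D(f)+2Z .$$
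Theorem 1, applied to each $c_\ell$ in (1), gives $\mathbb ED(f)\le6B\sqrt\epsilon$. Given $q$, the merged examples are independent and involve at most $S$ relations. Symmetrization and contraction (Ledoux and Talagrand 1991) bound $\mathbb EZ$ by $4/N$ times the corresponding bound in Lemma 1.

Over $\mathcal K_B$, (8) is a convex objective on a bounded semidefinite feasible set of polynomial size. It can be minimized to inverse-polynomial precision in polynomial time. A linear program then moves the approximate solution to the nearest table, in maximum norm, that respects the ontology exactly. The resulting change in loss is absorbed in $C$. ∎

## Lower Bounds for Every Ontology

In the *parity problem* of size $(n',u)$, the hidden table is $\chi(h,j,t)=x_hz_jx'_t$, where $x,x'\in\{\pm1\}^{n'}$ and $z\in\{\pm1\}^u$. An example is a uniform triple $(h,j,t)$ together with $\chi(h,j,t)$, flipped with probability $\frac14$. This is rank-one tensor completion with $u$ relations and no rules. We show that it can be placed inside any ontology of sufficient width.

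**Theorem 4 (Reduction).** *Let $B\ge1$, $n'\le n$ and $1\le u\le\epsilon(w(\epsilon)-1)/16$, and let $\theta$ be as in Theorem 2. Suppose a learner has error at most $\epsilon\theta/600$ from $N$ examples. Then, from $N$ parity examples of size $(n',u)$, one can produce a table $g$ with entries in $[-1,1]$ such that, for every hidden $\chi$,*
$$\mathbb E[g(h,j,t)\,\chi(h,j,t)]\ge\theta/20$$
*on a fresh uniform triple. Given the groups and the function $V$ of Theorem 2, this takes one call to the learner and polynomial additional time.*

**Proof.** Apply Theorem 2 with $s=w(\epsilon)-1$. By packing, we may assume there are $u$ groups with masses in $[\epsilon/(16u),\epsilon/(8u)]$. Let $G$ be their union. Convert a parity example $(h,j,t)$ with outcome $o\in\{\pm1\}$ as follows.

- With probability $u\pi(G_j)$, draw $r$ from $\pi$ conditioned on $G_j$. Give $(h,r,t)$ the label $1$ with probability $\sigma(V(r))+o/4$.
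- Otherwise, draw $r$ from $\pi$ conditioned on lying outside $G$. Give the label $1$ with probability $\sigma(V(r))$.

These probabilities are valid because $|V|\le\frac14$. The relation marginal is $\pi$.

Write $\chi(h,r,t)=\chi(h,j,t)$ for $r\in G_j$, and $\chi(h,r,t)=0$ outside $G$. The conditional probability of the label $1$ is $\sigma(V)+\chi/8$. View $V$ as a score table. The second derivative of $\ln(1+e^x)$ lies in $[0,\frac14]$, so every table $f$ satisfies
$$0\le L(f)-L(V)+\tfrac18\,\mathbb E[\chi(f-V)]\le\tfrac18\,\mathbb E(f-V)^2.\tag{9}$$

Let $f(h,r,t)$ equal $c_z(r)$ when $x_hx'_t=1$, and $c_{-z}(r)$ otherwise. This has the form (1), with one term for each of the four values of $(x_h,x'_t)$, so $f\in\mathcal F_1$. It satisfies $|f-V|\le\theta$ everywhere and $\chi(f-V)\ge\theta/2$ on $G$. Using $\pi(G)\ge\epsilon/16$ and $\theta\le\epsilon/512$ in (9),
$$L(f)-L(V)\le\frac{\theta^2}8-\frac{\epsilon\theta}{256}\le-\frac{\epsilon\theta}{300}.$$

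Run the learner and clip its output $\hat f$ to $[-1,1]$. Clipping does not increase the loss, since all conditional probabilities lie in $[\sigma(-1),\sigma(1)]$. Hence $\mathbb EL(\hat f)-L(V)\le-\epsilon\theta/600$. The left inequality in (9) gives $\mathbb E[\chi(\hat f-V)]\ge\epsilon\theta/75$. Set
$$g(h,j,t)=\frac{4u}{\epsilon}\sum_{r\in G_j}\pi(r)\big(\hat f(h,r,t)-V(r)\big).$$
Then $|g|\le\frac58$ and $\mathbb E[g\chi]\ge4\theta/75\ge\theta/20$. ∎

The computational bound uses the following standard conjecture, also known as sparse learning parity with noise. It goes back to Feige (2002) and Alekhnovich (2003), and is supported by sum-of-squares lower bounds (Grigoriev 2001; Schoenebeck 2008).

**Noisy XOR hypothesis.** Take $k$ lists of $M$ hidden uniform signs. An equation picks a uniform position in each list and reports the product of the chosen signs, flipped with probability $\frac14$. The hypothesis is that, for all constants $k\ge3$ and $\gamma>0$, no polynomial-size circuit family distinguishes $M^{k/2-\gamma}$ such equations from equations with fair-coin outcomes, with advantage $\frac12$ for infinitely many $M$.

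A *family* assigns to each $n$ an ontology and frequencies $\pi$, written out explicitly in $n^{O(1)}$ bits. Its *width exponent* is
$$\beta=\sup_{\kappa\ge1}\ \limsup_{n\to\infty}\frac{\ln w(\log^{-\kappa}n)}{\ln n}.$$
Its *sample exponent* is the infimum of the numbers $e$ with the following property: for every constant $\kappa$, some learner has error at most $\log^{-\kappa}n$ from at most $n^e$ examples, for all large $n$. The *efficient sample exponent* is defined in the same way using polynomial-time learners.

**Theorem 5 (Sample complexity).** *Fix $B\ge1$. For every family:*

1. *The sample exponent is $\max\{1,\beta\}$.*
2. *The efficient sample exponent is at most $\max\{1+\beta/2,\ \beta\}$.*
3. *Under the noisy XOR hypothesis, the bound in part 2 is an equality.*

*The upper bounds are attained by learners whose outputs respect the ontology. The lower bounds allow arbitrary outputs.*

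**Proof.** *Upper bounds.* Use Theorem 3 with $\epsilon=\log^{-2\kappa-1}n$. Then $S\le n^{\beta+o(1)}$, which gives both bounds.

*The exponent is at least $1$.* Choose heads uniformly, and give the label $1$ with probability $\sigma(x_h/2)$, for hidden uniform signs $x_h$. The optimal table $x_h/2$ lies in $\mathcal F_1$. With at most $n/2$ examples, a test head is unseen with probability at least $\frac12$. On unseen heads the expected loss is at least $\ln2$, which exceeds the optimal loss by a positive constant.

*The exponent is at least $\beta$.* Let $0<\beta'<\beta$. There is a constant $\kappa$ such that $\epsilon=\log^{-\kappa}n$ satisfies
$$\epsilon\,(w(\epsilon)-1)/16\ge n^{\beta'}\quad\text{for infinitely many }n.\tag{10}$$
Both $\theta$ and $\epsilon\theta/600$ are at least inverse-polylogarithmic in $n$. Apply Theorem 4 with $u=\lfloor n^{\beta'}\rfloor$ and uniformly random $z$. If the test index $j$ was not seen in training, then $g\chi$ has conditional mean zero. Thus $\theta/20\le N/u$, and $N\ge n^{\beta'-o(1)}$.

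*The efficient exponent is at least $1+\beta/2$.* We may assume $\beta>0$. Suppose some $e<1+\beta/2$ is achievable in polynomial time. Choose positive integers $k_1,k_2$ such that $\beta'=k_2/k_1<\beta$ and $e<1+\beta'/2$. For $n$ satisfying (10), put
$$M=\lfloor n^{1/k_1}\rfloor,\qquad k=2k_1+k_2 .$$
Read the first $k_1$ positions of an XOR equation as a head, the next $k_2$ as an index $j$, and the last $k_1$ as a tail. The equations become parity examples of size $(M^{k_1},M^{k_2})$.

Obtain $g$ from Theorem 4, and multiply its value on a fresh equation by that equation's outcome. The mean is at least $\theta/40$ for every choice of hidden signs, and zero for fair-coin outcomes. Averaging $O(\theta^{-2})$ independent repetitions distinguishes the two cases with advantage $\frac12$.

This uses $M^{k_1e}\log^{O(1)}M$ equations, and $k_1e<k/2$. The ontology, the groups and the sampling probabilities can be built into a polynomial-size circuit with exponentially small rounding error. This contradicts the hypothesis. ∎

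If $m\le n$, as in the usual benchmarks, then $\beta\le1$. The sample exponent is then $1$ whatever the rules are. The efficient exponent is $1+\beta/2$ under the hypothesis. In this regime, any polynomial saving from rules comes from making the learning problem computationally easier.

## Results for Particular Ontologies

The following lemma bounds the width from below.

**Lemma 2.** *Suppose there are $u$ disjoint sets of relations, each of mass at least $\rho/u$, such that every assignment of signs to the sets extends to a $\pm1$-valued member of $\mathcal C$. If $\epsilon<(\rho/24)^2$, then $S(\epsilon)>u/8$.*

**Proof.** Suppose $S\le u/8$. Let $z$ be uniformly random, with extension $c_z$. Fix a map $q$ from Theorem 1, and let $\hat z_j$ be the $\pi$-weighted majority of $c_z(q(r))$ on the $j$-th set.

The vector $\hat z$ takes at most $2^S$ values, so $\mathbb E[z\cdot\hat z]\le\sqrt{2uS\ln2}<u/2$. On average, at least $u/4$ signs are therefore wrong. Each wrong sign contributes at least $\rho/u$ to $\sum_r\pi(r)|c_z(r)-c_z(q(r))|$. Averaging over $q$ gives $\rho/4\le6\sqrt\epsilon$, a contradiction. ∎

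### Taxonomies

A taxonomy contains only subsumptions. Call two disjoint sets of relations *incomparable* if no member of either implies a member of the other. Let $w^*(\epsilon)$ be the largest $u$ for which there are $u$ pairwise incomparable sets, each of mass at least $\epsilon/u$.

**Theorem 6 (Taxonomies).** *For a family of taxonomies, $\beta$ is unchanged when $w$ is replaced by $w^*$.*

**Proof.** Signs on incomparable sets extend to $\mathcal C$: assign $+1$ to every relation implied by a member of a positive set, and $-1$ elsewhere. Lemma 2 gives $S(\epsilon^2/600)>w^*(\epsilon)/8$.

Conversely, suppose $w(\epsilon)\ge2$ and apply Theorem 2 with $s=w(\epsilon)-1$. Let $r\in G_i$ imply $p\in G_j$, where $i\ne j$. Choosing $z_i=1$ and $z_j=-1$ gives
$$V(p)-\theta/2\ge c_z(p)\ge c_z(r)\ge V(r)+\theta/2 .$$
So the groups become incomparable when restricted to the relations whose $V$-value lies in one half-open interval of length $\theta$. Some such interval retains mass at least $\rho=\epsilon\theta/8$. Packing gives $w^*(\rho/2)\ge\lfloor\rho s/2\rfloor$.

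Both comparisons preserve inverse-polylogarithmic accuracy and lose only polylogarithmic factors. ∎

### Shallow Ontologies

An ontology has *depth at most $T$* if its relations can be placed on $T$ levels so that the conclusion of each rule lies strictly above all its premises.

**Theorem 7 (Depth).** *A family of depth $T\le\log^{O(1)}n$ has the same width exponent as the family with the same frequencies and no rules, whatever the rule weights.*

**Proof.** Let $w_0$ be the width without rules. Since $\delta_r\in\mathcal M_r$, we have $w\le w_0$.

Suppose $s=w_0(\epsilon)-1\ge1$. Test (3) with $K_r=\delta_r$ and $\omega$ uniform on the $s$ most frequent relations. It fails, so the other relations have total mass greater than $\epsilon$. Each has mass at most $1/s$. One level holds at least $\rho=\epsilon/T$ of this mass.

If $u=\lfloor\rho s/2\rfloor$ is positive, pack these relations into $u$ sets of mass at least $\rho/(2u)$. Any signs on that level extend to $\mathcal C$, by using $-1$ on lower levels and $+1$ on higher ones. Lemma 2 gives $S(\rho^2/2400)>u/8$, which proves the reverse inequality between exponents. ∎

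This concerns exponents only. It is consistent with the constant-factor gains that Fatemi et al. observed on datasets with five relations.

### Graded and Temporal Relations

Let $r_1,\dots,r_m$ be equally frequent. Graded relations, such as "is within $i$ kilometers of", form a chain $r_i\to r_{i+1}$. A relation that holds during one interval of time gives the rules $r_{i-1}\wedge r_{i+1}\to r_i$. With equal weights, these make $\mathcal C$ the cone of concave sequences. The second ontology contains no subsumptions.

Both have $w(\epsilon)\le\lceil10/\epsilon\rceil$. To see this, put $l=\lfloor\epsilon m/10\rfloor$ and let $K_{r_i}$ be uniform on a window of $2l+1$ relations. The window ends at $i$ for the chain, and is centered at $i$ for the temporal rules. Where it does not fit, use $\delta_{r_i}$.

The distributions $\pi K$ and $\pi$ agree except within $2l$ places of either end, so their $\ell_1$ distance is at most $8l/m$. For uniform $\omega$ and $s\ge m/(2l+1)$, we have $X_s\le2l/m$. This proves the bound.

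When $m=n$, either ontology therefore has efficient exponent $1$, compared with $3/2$ without rules under the hypothesis. A union of $n^{\beta}$ disjoint chains of equal length has width exponent $\beta$, by the same construction and Lemma 2. So every intermediate exponent occurs.

## Related Work

**Rule injection.** Non-negativity and element-wise inequalities were used to inject implications by Demeester, Rocktäschel, and Riedel (2016), Ding et al. (2018), and Fatemi et al. (2019). Representability of rules has been studied for convex regions (Gutiérrez-Basulto and Schockaert 2018), boxes (Abboud et al. 2020; Lourenço et al. 2026) and ordering constraints (Pavlović, Sallinger, and Schockaert 2024). Those results concern which rules a model can satisfy. Ours concern the data needed once it does.

**Tensor completion.** Barak and Moitra (2016) connected tensor completion with XOR refutation. For uniformly sampled entries and $m\le n$, they obtained a bound of order $n\sqrt m$, up to logarithms. Foster and Risteski (2019) proved fast agnostic rates and a lower bound from 3-XOR. The first row of our table is essentially known from this line of work, and our relaxation and use of XOR hardness follow it.

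**Side information.** Yu and Xi (2022) reach nearly linear sample size given vectors correlated with the latent factors. Li and Ng (2026) do so given an accurate subspace for one mode. These are sufficient conditions involving the unknown factors. An ontology supplies only inequalities, and Theorem 5 gives upper and lower bounds for each such system.

**Order constraints.** The size of a largest antichain is the VC dimension of monotone functions on a poset (see Blais, Ferreira Pinto, and Harms 2021). It also appears in risk bounds for isotonic regression (Han et al. 2019). Our width accounts for frequencies and accuracy, and applies to conjunctive rules.

**Techniques.** Lemma 1 follows the semirandom refutations of Abascal, Guruswami, and Kothari (2021), with the diagonal reweighting of Hsieh, Kothari, and Mohanty (2023) and the iterated Khintchine argument of Haagerup and Pisier (1993). We do not claim it as a contribution. The sets $\mathcal M_r$ are finite versions of Jensen measures from potential theory. Rejection sampling from a shared list comes from communication complexity (Harsha et al. 2007), and ball growing from Awerbuch (1985). Step 4 of Theorem 2 is related to approximating Lipschitz functions by differences of convex functions (Cepedello Boiso 1998). To our knowledge, the width, the matching pair of Theorems 1 and 2, and the resulting characterization are new.

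## Conclusion and Future Work

For bounded-norm SimplE$^+$ models with fixed-weight rules and known relation frequencies, the width of an ontology determines its sample exponent. Under the noisy XOR hypothesis it also determines the efficient sample exponent, which a convex program attains while guaranteeing every rule.

Several questions remain. Our upper and lower bounds evaluate the width at different accuracies, so they do not give a sharp rate at one fixed error. The efficient learner solves a large semidefinite program and may return an embedding of size $n^2$. We do not know whether gradient descent on small embeddings needs more data. If the weights of conjunctive rules are learned, our lower bounds still apply, but the upper bounds need not. Finally, rules that connect different pairs of entities, such as composition and transitivity, constrain entity and relation embeddings together and call for a different notion of width.
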